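# An Indicator Iteration for Linear Programming That Converges Quintically to a Basis from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Zhang gave an iteration that converges Q-cubically to the 0–1 vector of a nondegenerate vertex when started close to it. We give an iteration, also using one projection per step, that converges Q-quintically to the 0–1 vector of a basis from almost every positive starting point. This holds in exact arithmetic for every constraint matrix of full row rank, once zero columns and fixed variables are removed. If an arbitrary positive starting point receives one random relative perturbation of size $\eta$, then accuracy $\varepsilon$ is reached with probability at least $1-\delta$ in $O(\log n\,\log(n/(\eta\delta))+\log\log(1/\varepsilon))$ steps, whatever the data. The basis need not be feasible in general. When the starting point is within an explicit distance of a vertex, degenerate or not, it is a basis for that vertex.

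**Keywords:** Linear programming, vertex, degeneracy, indicator, Q-quintic convergence, smoothed analysis.

## 1 Introduction

An interior point method for the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge 0, \tag{1}$$

with $A\in\mathbf R^{m\times n}$ and $1\le m<n$, stops at a positive vector $x$, whereas many applications call for a vertex and a basis. Tapia and Zhang [1] proposed to finish the computation by iterating on the diagonal of a projection matrix. Their main theorem says that if $x$ is sufficiently close to a nondegenerate optimal vertex $x^*$, then the iterates converge Q-cubically to $\operatorname{sign}(x^*)$. Their method needs both hypotheses. As we show by example, it can select the wrong vertex from points arbitrarily close to a degenerate one, and it can converge to a fractional vector from an open set of starting points.

In this paper we change the update and obtain a convergence theorem without either hypothesis.

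- The new sequence converges from every positive starting point. From almost every such point, the limit is the 0–1 vector of a basis and the Q-order is exactly five.
- After a single random perturbation of the starting point, with high probability the fast convergence sets in within a number of steps polylogarithmic in $n$. The bound involves neither the entries of $A$ nor the starting point.
- Every vertex, degenerate or not, has an explicit neighborhood from which the method never loses its support.

The second statement is the main one. The iteration itself is deterministic. Like that of [1], it does not use $b$ or $c$, so a distant starting point may lead to a basis that is infeasible or not optimal.

For later reference, the dual of (1) is

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\quad z\ge0. \tag{2}$$

We assume that $A$ has rank $m$. A *basis* is a set $B$ of $m$ indices for which the column submatrix $A_B$ is nonsingular, and $\mathbf 1_B$ is its 0–1 vector. An index in no basis is a zero column, and an index in every basis is a variable fixed by $Ax=b$. We assume that both kinds have been eliminated. Arithmetic is exact throughout.

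Section 2 describes the method and its relation to earlier work. Section 3 proves the convergence theorem and treats the dual variant. Section 4 contains examples, and Section 5 some closing remarks.

## 2 The Algorithm

For $d>0$ and $D=\operatorname{diag}(d)$, let

$$H(d)=DA^T(AD^2A^T)^{-1}AD,\qquad q_i(d)=H_{ii}(d). \tag{3}$$

The vector $q(d)$ is the indicator of Tapia and Zhang [2], and its entries are now often called leverage scores. The method of [1] is

$$p^0=x,\qquad p^{k+1}=u(p^k),\qquad u(p)=q(p_1^2,\dots,p_n^2). \tag{4}$$

Other indicators were compared by El-Bakry, Tapia and Zhang [3]. Mehrotra and Ye [4] and Facchinei, Fischer and Kanzow [5] identify zero variables in degenerate problems from primal-dual information near the solution set. Megiddo [6] obtains an optimal basis by pivoting from an exact primal-dual optimal pair. High local order is also familiar: the FOCUSS method of Gorodnitsky and Rao [7] attains it by reweighting a minimum-norm solution with powers of its own entries.

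The closest iteration in form to ours is that of Tyler [8], which divides $d_i^2$ by $q_i$ and thus tends to equalize the indicator. Holmes [9] recently proved that its indicators always converge to a limit independent of the start. Our update goes in the opposite direction.

A basis can of course be found in other ways, for example greedily. Anari et al. [10] even sample one from the distribution (5) below in polylogarithmic parallel time, using a random continuous walk. Our contribution is a convergence theorem for a fixed deterministic map. We know of no earlier indicator iteration with a global bound that is independent of the data.

We shall use a standard consequence of the Cauchy–Binet formula (see Lyons [11]). The numbers $\mu_d(B)$ below form a probability distribution on the bases, and $q$ is its vector of marginals:

$$\mu_d(B)=\frac{\det(A_B)^2\prod_{i\in B}d_i^2}{\det(AD^2A^T)},\qquad q(d)=\sum_B\mu_d(B)\,\mathbf 1_B. \tag{5}$$

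Thus $\sum_iq_i=m$, and $0<q_i<1$ exactly when $i$ lies in some but not all bases. One evaluation of $q$ therefore finds the indices eliminated in Section 1. For the remaining indices we may define the *odds*

$$r_i(d)=\frac{q_i(d)}{1-q_i(d)}.$$

**Algorithm 1** *Choose $d^0>0$, for instance an approximate solution $x$ of (1). For $k=0,1,2,\dots$, until (7) holds, compute*

$$p^k=q(d^k),\qquad d_i^{k+1}=d_i^k\,\frac{p_i^k}{1-p_i^k},\quad i=1,\dots,n. \tag{6}$$

The stopping criterion needs no tolerance:

$$p_i^k<1/n\quad\text{or}\quad p_i^k>1-1/n\qquad\text{for every } i. \tag{7}$$

Let $I_k=\{i:p_i^k>1-1/n\}$. By (5) and the union bound, some basis contains $I_k$, so the columns of $A_{I_k}$ are independent. A basic solution is recovered by solving $A_{I_k}w=b$ and setting the other variables to zero. This can be done as soon as that system is consistent. We shall see that under (7) the set $I_k$ is a basis and no longer changes.

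## 3 The Global and Quintic Convergence

In this section the iteration is continued indefinitely. A superscript $+$ denotes the value after one step, and

$$\nu=n-1,\qquad R=\operatorname{diag}(r),\qquad \ell_i=\log r_i .$$

The matrices $H$ and $I-H$ project orthogonally onto $\mathcal R=\operatorname{range}(DA^T)$ and $\mathcal N=\ker(AD)$. Consequently

$$r_i=\max_{0\ne y\in\mathcal R}\frac{y_i^2}{\sum_{j\ne i}y_j^2},\qquad \frac1{r_i}=\max_{0\ne v\in\mathcal N}\frac{v_i^2}{\sum_{j\ne i}v_j^2}. \tag{8}$$

One step gives $\mathcal R^+=R\,\mathcal R$ and $\mathcal N^+=R^{-1}\mathcal N$. The iteration is therefore symmetric under the exchange of $(\mathcal R,r)$ and $(\mathcal N,1/r)$.

Our first lemma shows that a component which passes the test in (7) converges, whatever the other components do.

**Lemma 3.1** *If $|\ell_i|>\log\nu$, that is, if $q_i<1/n$ or $q_i>1-1/n$, then $\ell_i^+$ has the sign of $\ell_i$ and*

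$$|\ell_i^+|-\log\nu\ \ge\ 3\,(|\ell_i|-\log\nu). \tag{9}$$

**Proof:** By symmetry, assume $q_i<1/n$. Let $y\in\mathcal R$ be a unit vector and put $w_j=y_j^2$. Then $w_j\le q_j$, so $r_j\ge w_j/(1-w_j)$ for every $j$. The mean $\bar w=(1-w_i)/\nu$ of the $w_j$ with $j\ne i$ is at least $1/n$, so $\bar w/(1-\bar w)\ge1/\nu$. Since $w^3/(1-w)^2$ is convex on $[0,1)$,

$$\sum_{j\ne i}r_j^2w_j\ \ge\ \sum_{j\ne i}\frac{w_j^3}{(1-w_j)^2}\ \ge\ \frac{\nu\bar w^3}{(1-\bar w)^2}\ \ge\ \frac{1-w_i}{\nu^2}.$$

The first quotient in (8), evaluated at $Ry\in\mathcal R^+$, is thus at most $\nu^2r_i^2w_i/(1-w_i)\le\nu^2r_i^3$. Maximizing over $y$ gives $\nu r_i^+\le(\nu r_i)^3$. □

The next lemma gives the local rate, with constants that do not depend on $A$.

**Lemma 3.2** *Let $B$ be a basis and $\Delta=\frac12\|q(d)-\mathbf 1_B\|_1$. If $\Delta\le\frac12$, then*

$$\frac{\Delta^+}{1-\Delta^+}\le\Big(\frac{\Delta}{1-\Delta}\Big)^5\qquad\text{and}\qquad \Delta^+\ge\Big(\frac{\Delta}{2n^2}\Big)^5. \tag{10}$$

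**Proof:** Let $N$ be the complement of $B$, and let $T=D_B^{-1}A_B^{-1}A_ND_N$ have singular values $\sigma_l$. Since $\mathcal R=\{(y,T^Ty):y\in\mathbf R^m\}$,

$$I-H_{BB}=T(I+T^TT)^{-1}T^T,\qquad H_{NN}=T^T(I+TT^T)^{-1}T. \tag{11}$$

Hence

$$\Delta=\sum_{i\in B}(1-q_i)=\sum_{j\in N}q_j=\sum_l w_l,\qquad w_l=\frac{\sigma_l^2}{1+\sigma_l^2}. \tag{12}$$

Put $\phi=\Delta/(1-\Delta)\le1$. By (12), $1/r_i\le\phi$ on $B$ and $r_j\le\phi$ on $N$. As $T^+=R_B^{-1}TR_N$, we get $\sigma_l^+\le\phi^2\sigma_l$. The function $\psi(w)=\phi^4w/(1-w+\phi^4w)$ is convex on $[0,1]$ and vanishes at $0$, so it is superadditive. Therefore $\Delta^+\le\sum_l\psi(w_l)\le\psi(\Delta)$, which is the first inequality.

For the second, all $\sigma_l$ and $\sigma_l^+$ are at most $1$. By (11), $r_j\ge q_j\ge T_{ij}^2/2$ and $1/r_i\ge1-q_i\ge T_{ij}^2/2$. Thus $|T_{ij}^+|\ge|T_{ij}|^5/4$. By (12), some entry satisfies $T_{ij}^2\ge\Delta/n^2$, and $\Delta^+\ge(T^+_{ij})^2/2$. Combining these estimates proves the claim. □

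For the map (4), the entries of $T$ are $(A_B^{-1}A_N)_{ij}\,p_j^2/p_i^2$. So (12) also shows that the local order of the method of [1] is in fact four.

For the global analysis we use the variables $t_i=\log d_i$, in which (6) reads

$$t^{k+1}=F(t^k),\qquad F(t)=t+\ell(t).$$

Let a dot denote differentiation with respect to $t$ in a direction $v$, and put $V=\operatorname{diag}(v)$. From (3) and $H^2=H$,

$$\dot H=VH+HV-2HVH,\qquad \dot q_i=2\sum_{j\ne i}H_{ij}^2(v_i-v_j). \tag{13}$$

We need the following lemma for auxiliary matrices as well as for $A$, so zero columns and fixed variables are allowed in it.

**Lemma 3.3** *Consider any $m\times n$ matrix of rank $m$, and a set $W$ of indices each of which lies in some but not all of its bases. Let $F_W(t)$ be obtained from $t$ by adding $\ell_i(t)$ to $t_i$ for $i\in W$ only. Then $F_W$ is a diffeomorphism of $\mathbf R^n$, and*

$$\|t-s\|_\infty\le\|F_W(t)-F_W(s)\|_\infty\le5\|t-s\|_\infty,\qquad \det F_W'(t)\ge5^{|W|/2}.$$

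**Proof:** For $i\in W$, define

$$M_{ii}=0,\qquad M_{ij}=\frac{H_{ij}^2}{q_i(1-q_i)}\quad(j\ne i).$$

Let the other rows of $M$ be those of the identity. Since $\sum_{j\ne i}H_{ij}^2=q_i(1-q_i)$, the matrix $M$ is stochastic. By (13), $F_W'=3I-2M$. Hence $F_W(t)=3t-2\Phi(t)$, where $\Phi$ is 1-Lipschitz in the maximum norm. This gives both norm inequalities. It also gives surjectivity, because $t\mapsto(a+2\Phi(t))/3$ is a contraction for every $a$.

We have $\det F_W'=\det(3I-2M_{WW})$. The matrix $M_{WW}$ is substochastic, has trace zero, and is a positive diagonal matrix times a symmetric one. Its eigenvalues $\lambda$ are therefore real, lie in $[-1,1]$, and sum to zero. By concavity, $\log(3-2\lambda)\ge\frac12(1-\lambda)\log5$ on that interval. Summing over the eigenvalues gives the determinant bound, and the inverse function theorem completes the proof. □

The following is a bounded distortion estimate, of the kind that is classical for expanding maps [12]. It will allow one initial perturbation to serve for the whole run. Lipschitz constants refer to the maximum norm.

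**Lemma 3.4** *If a random vector $t$ has a positive density whose logarithm is $K$-Lipschitz, then $F(t)$ has a positive density whose logarithm is $(K+8n)$-Lipschitz.*

**Proof:** If $t$ has density $\rho$, then $F(t)$ has density $(\rho/\det F')\circ F^{-1}$. By Lemma 3.3, $F^{-1}$ is 1-Lipschitz. It remains to show that $\log\det F'$ is $8n$-Lipschitz.

Fix an index $i$ and a direction with $\|v\|_\infty\le1$. Adding a constant to all entries of $v$ does not change $\dot H$, so we may instead assume $v_i=0$ and $\|v\|_\infty\le2$. Let $h$ be column $i$ of $H$ with its $i$th entry replaced by zero. By (13), column $i$ of $\dot H$ is $(I-2H)Vh$. Since $I-2H$ is orthogonal, $\|\dot h\|_2\le2\|h\|_2$.

It follows that the derivative of the unit vector $h/\|h\|_2$ has length at most $2$. Row $i$ of $M$ consists of the squared entries of this unit vector, so $\sum_j|\dot M_{ij}|\le4$ by the Cauchy–Schwarz inequality. Since $\|(F')^{-1}\|_\infty\le1$, the derivative of $\log\det F'$, which equals $-2\operatorname{tr}((F')^{-1}\dot M)$, is at most $8n$ in absolute value. □

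We come to the central estimate. Components with moderate odds move at bounded speed, while the volume they occupy grows exponentially. It is therefore unlikely that most of them keep moderate odds for long.

**Lemma 3.5** *Let $\tau\ge1$ be an integer, $L=2\tau+2\log n$, and*

$$U_k=\{i:|\ell_i(t^k)|\le L\}.$$

*Suppose $t^0$ is random and $t^1$ has a positive density with $K$-Lipschitz logarithm, where $K\ge1$. If $\gamma=9nKL\tau^2\,5^{-\tau/4}\le\frac12$, then*

$$\Pr\{|U_\tau|>|U_0|/2\}\le6\gamma.$$

**Proof:** By Lemma 3.1, if $i\notin U_{k-1}$, then $|\ell_i(t^k)|>3L-2\log n\ge2L$, and the sign of $\ell_i$ never changes after step $k-1$. In particular $U_0\supseteq U_1\supseteq\cdots$.

Define the *pattern* of an orbit to be the sets $U_0,\dots,U_\tau$, together with the sign with which each index of $U_0\setminus U_\tau$ leaves. There are at most $(n(2\tau+1))^a$ patterns with $|U_0|=a$.

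Partition $\mathbf R^n$ into cubes of side $1/K$. Fix one cube $Q$ and one pattern with $|U_0|=a$ and $|U_\tau|>a/2$, so that $a\ge1$. Let $E$ be the Borel set of points $t^1\in Q$ whose orbit, with $t^0=F^{-1}(t^1)$, has this pattern. We shall prove

$$\operatorname{vol}(E)\le\big(3\tau LK\,5^{-\tau/4}\big)^a\operatorname{vol}(Q). \tag{14}$$

We may assume that $E$ is nonempty.

*Removing the indices with extreme odds.* For $1\le k\le\tau$, split the complement of $U_{k-1}$ into $Z_1^k$ and $Z_0^k$ according as $\ell_i(t^k)$ is positive or negative. These sets are the same for all points of $E$. For $i\in U_0$, the sign is part of the pattern. For $i\notin U_0$, we have $|\ell_i|>2L>4$ on $E$, while $\ell_i$ varies by at most $4$ on $Q$ because $\ell'=2(I-M)$.

Consider an orbit with $t^1\in E$. By (5), a basis drawn from $\mu_{d^k}$ contains $Z_1^k$ and avoids $Z_0^k$ with probability at least $1-ne^{-2L}>0$. Form a matrix $A^{(k)}$ from $A$ as follows:

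- keep the columns in $Z_1^k$;
- replace the columns in $Z_0^k$ by zero;
- project the remaining columns onto the orthogonal complement of the span of those in $Z_1^k$.

Then $\det A^{(k)}_B=\det A_B$ if $B$ contains $Z_1^k$ and avoids $Z_0^k$, and $\det A^{(k)}_B=0$ otherwise. The distribution (5) for $A^{(k)}$ is thus the distribution for $A$ conditioned on that event. It depends only on the coordinates of $t$ in $U_{k-1}$.

At $t^k$, the conditioning changes each marginal by at most $ne^{-2L}$. For $i\in U_k$, both $q_i$ and $1-q_i$ are at least $e^{-L}/2$, so their relative changes are at most $2ne^{-L}\le\frac12$. Hence every $i\in U_k$ lies in some but not all bases of $A^{(k)}$, and the logarithmic odds $\ell^{(k)}$ of $A^{(k)}$ satisfy

$$|\ell_i^{(k)}(t^k)-\ell_i(t^k)|\le8ne^{-L},\qquad i\in U_k. \tag{15}$$

*Comparing volumes.* Let $G_k$ be the map of Lemma 3.3 for the matrix $A^{(k)}$ and the set $W=U_k$. Put $G=G_\tau\circ\cdots\circ G_1$. This diffeomorphism is the same for all points of $E$. Since $|U_k|>a/2$ for every $k\le\tau$, we have $\det G'\ge5^{\tau a/4}$.

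For $t^1\in E$, define $\xi^1=t^1$ and

$$\xi_i^{k+1}=\begin{cases}\xi_i^k+\ell_i(t^k),&i\in U_k,\\ \xi_i^k,&i\notin U_k.\end{cases}$$

By induction, $\xi^k$ agrees with $t^k$ on $U_{k-1}$. So (15) gives $\|G_k(\xi^k)-\xi^{k+1}\|_\infty\le8ne^{-L}$. Each $G_k$ is 5-Lipschitz, and therefore

$$\|G(t^1)-\xi^{\tau+1}\|_\infty\le8ne^{-L}\cdot\frac{5^\tau}{4}=\frac2n\Big(\frac5{e^2}\Big)^\tau\le1.$$

Also $\|\xi^{\tau+1}-t^1\|_\infty\le\tau L$, and $G$ leaves the coordinates outside $U_0$ unchanged. Thus $G(E)$ lies in a box with $n-a$ sides of length $1/K$ and $a$ sides of length at most $2\tau L+3\le3\tau L$. The change of variables formula now gives (14).

*Summing.* The density of $t^1$ varies by a factor of at most $e$ on $Q$. Hence

$$\Pr\{t^1\in E\}\le e\,\big(3\tau LK\,5^{-\tau/4}\big)^a\Pr\{t^1\in Q\}.$$

Summing over cubes and patterns, and using $2\tau+1\le3\tau$, bounds the required probability by $e\sum_{a\ge1}\gamma^a\le6\gamma$. □

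We can now prove the main result.

**Theorem 3.1** *Let $A$ satisfy the assumptions of Section 1, and let $\{p^k\}$ be generated by (6).*

*(a) For every $d^0>0$, the sequence $\{p^k\}$ converges. For all $d^0$ outside a relatively closed set of Lebesgue measure zero, the limit is $\mathbf 1_B$ for a basis $B$, and the Q-order is exactly five.*

*(b) Let $\eta,\delta\in(0,1]$. There is an integer $k_0$, depending only on $n,\eta,\delta$ and satisfying*

$$k_0\le C\log n\,\log\frac{n}{\eta\delta}$$

*with an absolute constant $C$, for which the following holds. Take any $x>0$ and set $d_i^0=x_i\exp(\zeta_i)$, where the $\zeta_i$ are independent and uniform on $[-\eta,\eta]$. Then, with probability at least $1-\delta$, criterion (7) holds at step $k_0$, and there is a basis $B$ with*

$$\|p^{k_0+j}-\mathbf 1_B\|_\infty\le\exp(-3^j),\qquad j=0,1,2,\dots \tag{16}$$

*(c) Let $x^*\ne0$ be any vertex of (1), with support $S$ and smallest positive entry $x^*_{\min}$. Let $\omega$ be the largest absolute entry of $(A_S^TA_S)^{-1}A_S^TA$ in the columns outside $S$. Suppose that $d^0>0$ and*

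$$\|d^0-x^*\|_2<\frac{x^*_{\min}}{1+\omega\sqrt{n-1}}. \tag{17}$$

*Then $S\subseteq I_k$ for all $k$, the recovery procedure returns $x^*$, and $p_i^k\to1$ at least Q-cubically for each $i\in S$. Whenever the limit is $\mathbf 1_B$, the basic solution of $B$ is $x^*$. If $x^*$ is nondegenerate, then $p^k\to\operatorname{sign}(x^*)$ with Q-order five for every such $d^0$.*

If $x^*=0$ is a vertex, then $b=0$ and every basis represents it. At a degenerate vertex, $\operatorname{sign}(x^*)$ cannot be the limit, because $\sum_ip_i^k=m$.

**Proof:** Suppose (7) holds at some step $k$. By Lemma 3.1, the sequence converges to the 0–1 vector of $I_k$. By (5), this vector is a convex combination of vectors $\mathbf 1_B$, and so it is one of them. Thus the sequence converges to the vector of a basis if and only if (7) holds at some step.

We begin with (b). The point $t^0$ is uniform on a cube $\Omega$ of side $2\eta$. Put $K_0=2n/\eta$, and let $\rho$ be the probability density proportional to $\exp(-K_0\operatorname{dist}_\infty(t,\Omega))$. Its normalizing integral is

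$$\int_0^\infty K_0e^{-K_0s}(2\eta+2s)^n\,ds\ \le\ (2\eta)^n\int_0^\infty K_0e^{-K_0s/2}\,ds\ =\ 2(2\eta)^n.$$

The uniform density on $\Omega$ is therefore at most $2\rho$. We may draw $t^0$ from $\rho$ at the cost of doubling the failure probability.

Let $P=\lfloor\log_2n\rfloor+1$. For an integer $\tau\ge1$, put $K=K_0+8nP\tau$, and define $L$, $U_k$ and $\gamma$ as in Lemma 3.5. Choose the least $\tau$ for which $12P\gamma\le\delta$. Since $P\gamma$ is at most $5^{-\tau/4}$ times a fixed polynomial in $n$, $\tau$ and $1/\eta$, we have $\tau=O(\log(n/(\eta\delta)))$. Set $k_0=P\tau$.

By Lemma 3.4, the logarithm of the density of $t^k$ is $K$-Lipschitz for every $k\le k_0$. Lemma 3.5 therefore applies to each of the $P$ stretches of $\tau$ steps that start at $0,\tau,\dots,(P-1)\tau$. By the union bound, $|U_k|$ is at least halved in every stretch, except with probability at most $6P\gamma\le\delta/2$. In that case $|U_{k_0}|\le n2^{-P}<1$. Every component then has $|\ell_i|>L\ge\log\nu+1$ at step $k_0$. So (7) holds, and (9) gives $|\ell_i(t^{k_0+j})|\ge3^j$, which implies (16).

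We turn to (a). Letting $\delta\to0$ in (b) shows that (7) eventually holds for almost every starting point in every cube. The set of such starting points is open, because (7) consists of strict inequalities. Lemma 3.2 gives the exact Q-order.

Now let the starting point be arbitrary. Integrating (13) from $t$ to $t+\ell(t)$ gives

$$p_i^+-p_i=\sum_{j\ne i}g_{ij}(\ell_i-\ell_j),\qquad g_{ij}=g_{ji}\ge0. \tag{18}$$

The entries of $p$ and $\ell$ are in the same order. Hence

$$p^T(p^+-p)=\sum_{i<j}g_{ij}(p_i-p_j)(\ell_i-\ell_j)\ge0,$$

so that $\|p^+-p\|_2^2\le\|p^+\|_2^2-\|p\|_2^2$. Since the sequence is bounded, $p^{k+1}-p^k\to0$.

Next, sum (18) over the indices of the $l$ largest entries of $p$. The terms inside this set cancel, and the others are nonnegative. The sum of the $l$ largest entries of $p^k$ is thus nondecreasing in $k$, for every $l$. The sorted vectors therefore converge, and $\{p^k\}$ has only finitely many accumulation points. Together with $p^{k+1}-p^k\to0$, this proves convergence.

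For (c), put $\beta=\|d^0-x^*\|_2$ and fix $i\in S$. Row $i$ of $(A_S^TA_S)^{-1}A_S^TA\operatorname{diag}(d^0)$ is a vector $y\in\mathcal R$. It has $y_i=d_i^0\ge x^*_{\min}-\beta$, vanishes on the rest of $S$, and satisfies $|y_j|\le\omega d_j^0$ outside $S$. By (8) and (17),

$$\frac1{r_i(d^0)}\le\frac{\omega^2\beta^2}{(x^*_{\min}-\beta)^2}<\frac1\nu.$$

Lemma 3.1 now shows that $i\in I_k$ for all $k$, and that

$$1-p_i^{k+1}\le\nu^2r_i(d^k)^{-3}\le8\nu^2(1-p_i^k)^3,\qquad p_i^k\to1.$$

The columns of $A_{I_k}$ are independent and include those in $S$, so the only solution of $A_{I_k}w=b$ is the restriction of $x^*$. The same argument applies to a limit basis. Finally, if $|S|=m$, then $\sum_ip_i^k=m$ forces $p^k\to\mathbf 1_S$, and Lemma 3.2 gives the order. □

Outside the neighborhood (17), the limit is still tied to the starting point by a bound that does not involve $A$. The proof uses the familiar fact that a basis of maximal volume has tableau entries of absolute value at most one [13].

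**Proposition 3.1** *Suppose (7) holds at step $k$. Let $x^B$ be the basic solution of $B=I_k$, and let $D_0=\operatorname{diag}(d^0)$. Then every solution $x$ of $Ax=b$ satisfies*

$$\|D_0^{-1}(x^B-x)\|_\infty\le n^{4k+1}\|D_0^{-1}x\|_\infty.$$

**Proof:** Let $N$ be the complement of $B$. At any step, let $\kappa$ be the maximum of $\|v\|_\infty$ over $v\in\mathcal N$ with $\|v_N\|_\infty\le1$.

At the same step, choose a basis $\hat B$ maximizing $\mu_d$, with complement $\hat N$. By Cramer's rule, its matrix $T$ has entries in $[-1,1]$. Hence $\|v\|_\infty\le\nu\|v_{\hat N}\|_\infty$ on $\mathcal N$. By (8) and the Cauchy–Schwarz inequality, $r_j\le\nu$ on $\hat N$ and $r_i\ge1/\nu$ on $\hat B$. At step $k$ this forces $\hat B=B$, so $\kappa\le\nu$ there.

We claim that $\kappa\le n^4\kappa^+$ at each earlier step. The set $Z=\{j:r_j<1/\nu\}$ lies in $\hat N$, and by Lemma 3.1 it lies in $N$. Take $v\in\mathcal N$ with $\|v_N\|_\infty\le1$. Let $v'\in\mathcal N$ agree with $v$ on $Z$ and vanish on $\hat N\setminus Z$. Then $\|v'\|_\infty\le\nu$, so $w=v-v'$ vanishes on $Z$ and has $\|w_N\|_\infty\le n$.

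The vector $R^{-1}w\in\mathcal N^+$ is thus bounded by $n\nu$ on $N$, and hence by $n\nu\kappa^+$ everywhere. It follows that $\|w_{\hat N}\|_\infty\le n\nu^2\kappa^+$. Since $v=w$ on $\hat N\setminus Z$ and $|v_j|\le1$ on $Z$, the same bound holds for $v_{\hat N}$. Therefore $\|v\|_\infty\le n\nu^3\kappa^+$, which proves the claim.

So $\kappa\le n^{4k+1}$ at step $0$. Apply this to $v=D_0^{-1}(x^B-x)$, noting that $x^B_N=0$. □

Each step of Algorithm 1 needs one QR factorization, as does each step of (4). If the columns of $Q_k$ are an orthonormal basis of $\mathcal R$ at step $k$, then $p_i^k$ is the squared length of row $i$ of $Q_k$. The next matrix $Q_{k+1}$ is obtained by orthonormalizing $RQ_k$.

There is also a dual variant. Let the rows of $\bar A$ be a basis of $\ker A$. The slacks in (2) are the solutions of $\bar Az=\bar Ac$, $z\ge0$. For $d_i=1/z_i$ we have $\ker(AD)=\operatorname{range}(\operatorname{diag}(z)\bar A^T)$. If Algorithm 1 is started from this $d$, then $\mathbf 1-p^k$ is exactly the sequence generated for $\bar A$ from $z$. Theorem 3.1 therefore applies to dual vertices, degenerate or not. The rate stated in [1] for the dual variant is at least quadratic, under nondegeneracy.

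## 4 Examples

The following examples can be worked in closed form. When $n=m+1$ and $v$ spans $\ker A$, we have

$$1-q_i(d)=\frac{v_i^2d_i^{-2}}{\sum_jv_j^2d_j^{-2}}.$$

**Example 1: a degenerate vertex.** Let

$$A=\begin{pmatrix}1&10&10\\0&1&-1\end{pmatrix},\qquad b=(1,0)^T,\qquad c=(0,1,1)^T.$$

The feasible points are $(1-20s,s,s)$ with $0\le s\le1/20$. The unique solution is the degenerate vertex $x^*=(1,0,0)$.

From any strictly feasible point, the iterates of (4) have the form $(a_k,1-a_k/2,1-a_k/2)$ for $k\ge1$, where

$$a_{k+1}=\frac{a_k^4}{a_k^4+200(1-a_k/2)^4}\le\frac{2}{25}a_k^4.$$

They converge to $(0,1,1)$, which identifies the nonoptimal vertex, however close the start is to $x^*$.

For Algorithm 1, the initial odds are $r_1=(1-20s)^2/(200s^2)$, and $r_1^+=r_1^5/(r_1+2)^2$. Thus $p_1^k\to1$ if $s<1/40$, and $p_1^k\to0$ if $s>1/40$. In both cases the method finds the nearer vertex. Table 1 evaluates the two recurrences for $s=1/100$.

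Table 1: First component of the indicator in Example 1

| Projections computed | Iteration (4) | Algorithm 1 |
|---|---|---|
| 1 | $1-4.88\times10^{-6}$ | $1-3.03\times10^{-2}$ |
| 2 | $7.41\times10^{-2}$ | $1-3.45\times10^{-5}$ |
| 3 | $1.75\times10^{-7}$ | $1-4.09\times10^{-14}$ |
| 4 | $4.69\times10^{-30}$ | $1-6.84\times10^{-41}$ |

For $s<1/40$, the exact tie $x_2=x_3$ makes the limit $(1,\frac12,\frac12)$. So the exceptional set in Theorem 3.1(a) can contain a relatively open set of feasible points. The vertex is still recovered from $I_k=\{1\}$, and almost every small perturbation of $d^0$ yields a basis for it.

**Example 2: a fractional attractor.** Let $A=[\,I_m\ \ \mathbf 1\,]$, so that $n=m+1$ and $u_i(p)=1-p_i^{-4}/\sum_jp_j^{-4}$. The point $(m/n)\mathbf 1$ is fixed by $u$, and the Jacobian there is

$$\frac4m\Big(I-\frac1n\mathbf 1\mathbf 1^T\Big).$$

For $m\ge5$, this fractional point attracts an open set under (4). If the squares in (4) are replaced by any fixed power $\alpha>0$, the factor $4/m$ becomes $2\alpha/m$, and the same failure occurs for $m>2\alpha$. Raising the power therefore cannot give Theorem 3.1(a).

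For the same matrix, Algorithm 1 started at $d^0=\mathbf 1$ has $p^k=(1-1/n)\mathbf 1$ for all $k$. Hence the threshold in Lemma 3.1 is the best possible in terms of $n$.

**Example 3: a lower bound.** Let $A$ be block diagonal with $n/2$ blocks $(1\ \ 1)$, and let $x=\mathbf 1$. In the first block, $\ell_1(t^k)=2\cdot5^k(\zeta_1-\zeta_2)$, and the other blocks behave in the same way. For $n=2$, this gives equality in the first part of (10).

The case $j=0$ of (16) requires $|\ell_i|>\frac12$ for all $i$. At step $k$, this event has probability

$$\max\Big\{0,\ 1-\frac{5^{-k}}{8\eta}\Big\}^n\le\exp\Big(-\frac{n\,5^{-k}}{8\eta}\Big).$$

For $\delta\le\frac12$ we have $1-\delta\ge e^{-2\delta}$, and so necessarily $k_0\ge\log_5(n/(16\eta\delta))$. The bound in Theorem 3.1(b) is thus sharp for Algorithm 1 up to a factor of order $\log n$.

## 5 Concluding Remarks

Multiplying each weight by the odds of its indicator turns the local method of Tapia and Zhang into one that converges to a basis from almost every positive starting point and respects nearby degenerate vertices. After one random perturbation, the number of steps is bounded, with high probability, independently of the data.

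The exceptional set cannot be empty. The starting points attracted to the different bases form at least two disjoint nonempty open sets, and these cannot cover the connected positive orthant. We do not know whether the factor $\log n$ in Theorem 3.1(b) can be removed. The weights also separate very rapidly, and the behavior of the method in finite precision remains to be studied.

## References

[1] R. A. Tapia and Y. Zhang. A cubically convergent method for locating a nearby vertex in linear programming. Technical Report CRPC-TR89018, Rice University, 1989.

[2] R. A. Tapia and Y. Zhang. An optimal-basis identification technique for interior-point linear programming algorithms. *Linear Algebra Appl.*, 152:343–363, 1991.

[3] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. A study of indicators for identifying zero variables in interior-point methods. *SIAM Review*, 36:45–72, 1994.

[4] S. Mehrotra and Y. Ye. Finding an interior point in the optimal face of linear programs. *Math. Programming*, 62:497–515, 1993.

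[5] F. Facchinei, A. Fischer, and C. Kanzow. On the identification of zero variables in an interior-point framework. *SIAM J. Optim.*, 10:1058–1078, 2000.

[6] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA J. Comput.*, 3:63–65, 1991.

[7] I. F. Gorodnitsky and B. D. Rao. Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm. *IEEE Trans. Signal Process.*, 45:600–616, 1997.

[8] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15:234–251, 1987.

[9] M. H. Holmes. Scale-invariant solutions of overdetermined linear systems. arXiv:2612.48639.

[10] N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu, and K. Yu. Parallel discrete sampling via continuous walks. In *Proc. 55th ACM Symposium on Theory of Computing*, 2023.

[11] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98:167–212, 2003.

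[12] K. Krzyżewski and W. Szlenk. On invariant measures for expanding differentiable mappings. *Studia Math.*, 33:83–92, 1969.

[13] D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, 17:1–4, 1985.
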